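# When Is Label Smoothing Bayes-Optimal? The Strength 1/(1+δ), a Freezing Transition, and the Second Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Xu, Qian, Li and Jin (2020) analyze label smoothing regularization (LSR) with strength $\theta=1/(1+\delta)$, where $\delta$ compares the gradient error of the smoothing label with that of the one-hot label. They also propose TSLA, which switches smoothing off during training. We ask whether these two choices are statistically optimal. We answer this for softmax regression on a high-dimensional Gaussian mixture with a large number $K$ of classes, where the smoothing label is uniform or comes from a weak teacher.

Training to convergence with strength $\theta$ shrinks the empirical class means toward the teacher's weights by the fraction $\max\{\theta,\theta_c\}$, for an explicit threshold $\theta_c$. If $1/(1+\delta)\ge\theta_c$, the strength $1/(1+\delta)$ is asymptotically Bayes-optimal. Otherwise the solution is frozen, and no fixed positive strength is optimal at any stopping time. In that phase we determine the trajectory of TSLA's second stage on all polynomial time scales and show that it passes through a Bayes-optimal classifier. On an open set of parameters, the test accuracy of TSLA tends to one, while it tends to zero for the teacher, for every learner without the teacher, and for converged LSR at every fixed strength.

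## 1 Introduction

Label smoothing (Szegedy et al., 2016) trains a classifier on the target $\mathbf y^{\rm LS}=(1-\theta)\mathbf y+\theta\hat{\mathbf y}$. Here $\mathbf y$ is the one-hot label, and $\hat{\mathbf y}$ is either uniform or the prediction of a teacher (Hinton et al., 2015). A user must decide how large $\theta$ should be and how long to keep it.

Xu et al. (2020) address both decisions through optimization theory. They let $\delta$ be the ratio of the mean squared gradient errors under $\hat{\mathbf y}$ and under $\mathbf y$, and they set $\theta=1/(1+\delta)$. Their two-stage algorithm, TSLA, uses this strength first and one-hot labels afterwards.

Their analysis does not show that either choice is best for prediction. Its variance bound is proportional to $1-\theta+\theta\delta$. This is affine in $\theta$, so $1/(1+\delta)$ balances its two terms but in general does not minimize it. Their theorems also concern gradient norms, while their experiments show gains in test accuracy, with the best results at an intermediate switching time.

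We ask the following question.

> Does the recipe "smooth with strength $1/(1+\delta)$, then switch smoothing off" extract all the information in the sample and the teacher? When is the second stage needed?

We answer it in a many-class Gaussian model. The benchmark is the Bayes rule that knows the model, the sample and the teacher's weights. Our contributions are as follows.

- We find the limit of LSR for every fixed strength. It has a **freezing transition**: all strengths in $(0,\theta_c]$ act like $\theta_c$. The strength $1/(1+\delta)$ is Bayes-optimal exactly when it is at least $\theta_c$. Otherwise no fixed positive strength is optimal, even with early stopping. (Section 4)
- In the frozen phase, the second stage of TSLA follows an explicit planar curve, parametrized by the logarithm of its length. With strength $1/(1+\delta)$ and the right length, **TSLA is Bayes-optimal for all parameters of the model**. With an informative teacher, its performance is strictly unimodal along this curve. (Section 5)

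## 2 Related Work

Chen et al. (2020) derive optimal smoothing strengths under label noise. Menon et al. (2021) study the bias and variance of teacher labels, and Safaryan et al. (2023) interpret distillation as partial variance reduction. For ridge regression, Das and Sanghavi (2023) and Dang et al. (2026) compute optimal self-distillation weights. These results optimize within a family of training objectives. Our comparison is with all learning algorithms.

Two papers are closest to ours. Saglietti and Zdeborová (2020) use the replica method to study a constant mixture of hard and teacher labels on a two-class Gaussian mixture. Beck et al. (2026) show that, for binary Gaussian data, any positive amount of convex logit regularization selects Fisher's discriminant direction. This is a precedent for a jump at zero strength followed by a plateau. In their setting the norm still varies with the strength. Here both norm and direction freeze, and they do so only below a threshold. Neither paper proves that a smoothing schedule is Bayes-optimal.

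Exact high-dimensional asymptotics are known for logistic regression (Sur and Candès, 2019) and for convex risk minimization on Gaussian mixtures with a fixed number of classes (Mignacco et al., 2020; Loureiro et al., 2021). Mignacco et al. also show that strong ridge regularization attains the Bayes error for two balanced clusters. Soudry et al. (2018) describe the infinite-time limit of one-hot training on separable data. For TSLA we need the trajectory before that limit, while it still depends on the first stage.

We borrow three ideas. The weight $1/(1+\delta)$ has the form of classical Gaussian shrinkage (Efron and Morris, 1973). Competing logits are described by the random energy model of Derrida (1981). Our Lemma 7 adapts the idea of repairing a few deficient margins in unused directions. Barnfield et al. (2026) use that idea to prove a sharp capacity threshold for associative memories, with the same extreme-value constant 2 that appears here.

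## 3 Preliminaries and Notations

Write $L=\log K$ and $\operatorname{lse}(v)=\log\sum_k e^{v_k}$. Let $|\cdot|$ be the Euclidean or Frobenius norm. On $K\times d$ matrices we also use
$$\langle U,V\rangle=\frac{\operatorname{tr}(UV^\top)}{KL},\qquad \|U\|^2=\langle U,U\rangle .$$

**Assumption 1.** Fix $\alpha\in[0,2)$ and $\beta,\gamma>0$. All Gaussian vectors drawn below are independent.

1. Class $k$ has mean $\mu_k=\nu_k+\xi_k$, where $\nu_k\sim\mathcal N(0,\alpha LI_d/d)$ and $\xi_k\sim\mathcal N(0,\beta LI_d/d)$.
2. Each class has $m=\lceil d/(\gamma L)\rceil$ training examples, and $n=Km$. Example $i$, of class $k_i$, is $x_i=\mu_{k_i}+z_i$ with $z_i\sim\mathcal N(0,I_d)$.
3. The smoothing label is $\hat{\mathbf y}(x)=\operatorname{softmax}(Nx)$, where $N$ has rows $\nu_k$.

**Remark.** The teacher knows a part $\alpha$ of the signal and misses a part $\beta$, while $\gamma$ measures the sampling noise. Uniform smoothing is the case $\alpha=0$. The restriction $\alpha<2$ keeps the teacher's label soft. For $\alpha>2$ that label tends to the one-hot label.

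The student has logits $Wx$. With $\ell$ the cross-entropy, its training loss is
$$\hat F_\theta(W)=\frac1n\sum_{i=1}^n\ell\big((1-\theta)\mathbf y_i+\theta\hat{\mathbf y}(x_i),\,Wx_i\big).$$
Its test loss $F(W)$ is the expected one-hot loss on a fresh example from a uniformly random class.

We let $d\to\infty$ first and $K\to\infty$ second. Iteration counts may depend on $K$ but not on $d$. We write $X\to x$, or $X=x+o_P(1)$, if
$$\lim_{K\to\infty}\limsup_{d\to\infty}\Pr(|X-x|>\varepsilon)=0\quad\text{for all }\varepsilon>0.$$
The symbol $o(1)$ denotes a deterministic quantity that vanishes as $K\to\infty$. The symbol $o_d(1)$ denotes one that vanishes in probability as $d\to\infty$ with $K$ fixed.

Let $M$ have rows $\mu_k$, and let $A$ have the empirical class means $\bar x_k$ as rows. Put $D=A-N$ and
$$A_s=A-sD=(1-s)A+sN .$$
The constants in our results are
$$b=\beta+\gamma,\qquad \delta=\frac\beta\gamma,\qquad \theta_*=\frac1{1+\delta},\qquad \theta_c=\sqrt{\frac{(\alpha+b-2)_+}{b}}<1,$$
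$$S_*=\alpha+\frac{\beta^2}{b},\qquad S_0=\frac{(\alpha+\beta)^2}{\alpha+b}.$$
We have $S_0\le S_*$, with equality only for $\alpha=0$.

The signal-to-noise ratio of a classifier is $S(W)=\langle W,M\rangle_+^2/\|W\|^2$, with $S(0)=0$. For independent standard Gaussians $g_j$, let $\operatorname{err}_k(S)$ be the probability that at least $k$ of $g_2,\dots,g_K$ exceed $g_1+\sqrt{SL}$. Since $\max_j g_j\sim\sqrt{2L}$, the top-1 error $\operatorname{err}_1(S)$ tends to $0$ for $S>2$ and to $1$ for $S<2$.

**Proposition 1.** Under Assumption 1, the following hold.

1. $|\nabla\hat F_1(0)-\nabla F(0)|^2\big/|\nabla\hat F_0(0)-\nabla F(0)|^2\to\delta$.
2. Consider any learner, linear or not, that sees the sample and $N$. In the limit $d\to\infty$, its expected top-$k$ error is at least $\operatorname{err}_k(S_*)$, and its expected test loss is at least $((1-S_*/2)_+-o(1))L$. The Bayes rule attains both bounds. If the learner outputs a matrix $W$, then $S(W)\le S_*+o_d(1)$. Without access to the teacher, the same statements hold with $S_0$ in place of $S_*$.
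3. Let $W$ be one of the iterates or minimizers studied below. If $\langle W,M\rangle$ stays above a positive constant, its top-$k$ error is $\operatorname{err}_k\big(\frac K{K-1}S(W)\big)+o_d(1)$.

The proof is in Appendix B. Part 1 identifies $\delta$ with the ratio of Xu et al., taken for the full-sample gradient at the initial point. Parts 2 and 3 motivate the next definition, which asks for both optimal probabilities and optimal rankings.

**Definition 1.** An output $W$ is *Bayes-optimal* if $F(W)/L\to(1-S_*/2)_+$ and $S(W)\to S_*$.

## 4 Generalization Analysis of Gradient Descent with LSR

We use full-batch gradient descent with a fixed step size $\eta\in(0,1]$.

> **Algorithm 1 (LSR).** Set $W_0=0$. For $t=0,\dots,T-1$, set $W_{t+1}=W_t-\eta\nabla\hat F_\theta(W_t)$.

For $\theta>0$ we allow $T=\infty$. Then $W_\infty$ is the minimizer of $\hat F_\theta$ whose rows sum to zero (Lemma 4). The next theorem is proved in Appendix C.

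**Theorem 1.** Under Assumption 1, fix $\theta\in(0,1]$ and put $\bar\theta=\max\{\theta,\theta_c\}$. If $T/K\to\infty$ or $T=\infty$, then
$$\big\|W_T-\big((1-\bar\theta)A+\bar\theta N\big)\big\|\to0,\qquad \frac{F(W_T)}L\to1-\frac{S_*}2+\frac b2(\bar\theta-\theta_*)^2 .$$
The output is Bayes-optimal if and only if $\bar\theta=\theta_*$. In particular, $\theta=1/(1+\delta)$ is Bayes-optimal if and only if $\theta_*\ge\theta_c$, that is,
$$\alpha+\beta+\frac{\beta\gamma}{\beta+\gamma}\le2 .$$

**Remark.** Averaging the labels averages the weights, and $A_{\theta_*}$ is asymptotically the posterior mean of $M$. As $s$ decreases, $A_s$ becomes more confident on the training set. At $s=\theta_c>0$, the correct logit catches up with the log-sum-exp of its competitors. Beyond that point the one-hot loss has almost nothing left to gain, so any fixed positive strength stops further movement.

The predictions of the minimizer are invariant under invertible linear maps of the inputs. The case $T=\infty$ therefore also describes the predictions when the inputs are observed through an unknown map of this kind.

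We call $\theta_*<\theta_c$ the *frozen phase*. It contains every instance with $S_*>2$, where accurate top-1 prediction is possible. The next theorem, proved in Appendix D, rules out two natural remedies for freezing.

**Theorem 2.** Under Assumption 1, suppose $\theta_*<\theta_c$. There is $\kappa=\kappa(\alpha,\beta,\gamma)>0$ with the following properties.

1. For every fixed $\theta\in(0,1]$ and every sequence of iteration counts $T=T_K\le\infty$,
$$F(W_T)/L\ge(1-S_*/2)_++\kappa-o_P(1).$$
2. Suppose also that $\alpha>0$ and $S_*>2$. For every fixed $c>0$, the minimizer with strength $\theta=K^{-c}$ satisfies $S(W_\infty)\le S_*-\kappa+o_P(1)$.

**Remark.** When $\alpha>0$, one-hot training is also never Bayes-optimal, by Proposition 1. Part 1 has to concern the test loss. A single step with $\theta=\theta_*$ already points in the optimal direction, but its test loss is $(1+o_P(1))L$, as for uniform guessing.

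## 5 TSLA in the Frozen Phase

The frozen solution gives the teacher too much weight. One-hot training moves the weights away from the teacher, so the second stage of TSLA is a natural correction.

> **Algorithm 2 (TSLA; Xu et al., 2020).** Run Algorithm 1 for $T_1$ steps. Then take $T_2$ steps $W_{t+1}=W_t-\eta\nabla\hat F_0(W_t)$.

The second stage operates at polynomially small training loss, where the relevant quantity is a margin. Define
$$R(r)=\begin{cases}1+r^2/2,&0\le r\le\sqrt2,\\ \sqrt2\,r,&r\ge\sqrt2,\end{cases}\qquad H(W)=\langle W,A\rangle-R(\|W\|).$$
The two terms of $H$ represent the correct logit and the log-sum-exp of the others, in units of $L$. The function $H$ is concave, and
$$\nabla H(W)=A-\min\{1,\sqrt2/\|W\|\}\,W .$$

As $d\to\infty$, the matrices $N$ and $D$ become orthogonal, with $\|N\|^2=\alpha$ and $\|D\|^2=b$. We use these limiting values for all calculations in their span. In the frozen phase $\|A\|>\sqrt2$, so the vector field $\nabla H/\|\nabla H\|^2$ is bounded and Lipschitz. Let $U(c)$, $c\ge0$, solve
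$$U'(c)=\frac{\nabla H(U(c))}{\|\nabla H(U(c))\|^2},\qquad U(0)=A_{\theta_c}.\tag{1}$$
This curve has deterministic coordinates in the span of $N$ and $D$, and $H(U(c))=c$.

### 5.1 Optimality of TSLA

The following theorem is our main result. Its proof is in Appendix E.

**Theorem 3.** Under Assumption 1, suppose $\theta_*<\theta_c$. Run Algorithm 2 with $\theta=1/(1+\delta)$, or with any other fixed $\theta\in(0,\theta_c]$. Let $T_1/K\to\infty$ and $T_2=\lceil K^{1+c}\rceil$ for a fixed $c>0$. Then
$$\|W_{T_1+T_2}-U(c)\|\to0 .$$
Moreover:

1. There is $c_*=c_*(\alpha,\beta,\gamma)>0$ for which the output is Bayes-optimal. If $S_*\le2$, then $c_*=b(\theta_c^2-\theta_*^2)/2$.
2. If $\alpha>0$, the limiting signal-to-noise ratio increases strictly for $c\le c_*$. It decreases strictly for $c\ge c_*$ and tends to $S_0$ as $c\to\infty$.

**Remark.** Too short a second stage trusts the teacher too much, and too long a second stage forgets the teacher. This agrees qualitatively with the intermediate optimal switching times reported by Xu et al. Table 1 collects the results.

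*Table 1: Can the method be Bayes-optimal?*

| Condition | TSLA with $\theta=1/(1+\delta)$ | LSR with fixed $\theta>0$ | One-hot, $\alpha>0$ |
|---|---|---|---|
| $\theta_*\ge\theta_c$ | Yes, with $T_2=0$ | Yes, with $\theta=1/(1+\delta)$ | No |
| $\theta_*<\theta_c$ | Yes, with $T_2=\lceil K^{1+c_*}\rceil$ | No, at any stopping time | No |

## 6 A Worked Example

Take $(\alpha,\beta,\gamma)=(1,3,5)$. Then $\delta=3/5$, $\theta_*=5/8$ and $\theta_c=\sqrt{7/8}\approx0.935$. By Theorem 1, converged LSR has $S\to(1+3u)^2/(1+8u^2)$ with $u=1-\bar\theta$. This expression is increasing on $[0,1-\theta_c]$, which gives the third row of Table 2.

*Table 2: Limits for $(\alpha,\beta,\gamma)=(1,3,5)$.*

| Method | Best $S$ | Top-1 test accuracy |
|---|---|---|
| Teacher | $1$ | $0$ |
| Any learner without the teacher | $16/9$ | $0$ |
| Converged LSR, any fixed $\theta>0$ | $\approx1.38$ | $0$ |
| TSLA | $17/8$ | $1$ |
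| Bayes rule | $17/8$ | $1$ |

All comparisons with the threshold $S=2$ are strict, so the separation holds on an open set of parameters.

## 7 Conclusions

In this model, $1/(1+\delta)$ is the Bayes weight of the teacher. Label smoothing realizes that weight until a freezing transition prevents it. Beyond the transition, the second stage of TSLA restores optimality.

The results are asymptotic and concern a linear student, Gaussian data, a weak teacher and full-batch gradients. The optimal $T_2$ depends on the model parameters. Theorem 2 does not exclude combining a strength that vanishes with $K$ with a tuned stopping time.

## References

- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- A. Beck, Y. Bar-Sinai, N. Levi. The implicit bias of logit regularization. arXiv:2602.12039, 2026.
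- A. Bovier. *Statistical Mechanics of Disordered Systems*. Cambridge University Press, 2006.
- B. Chen, L. Ziyin, Z. Wang, P. P. Liang. An investigation of how label smoothing affects generalization. arXiv:2010.12648, 2020.
- H. Dang, P. Patil, A. Rinaldo. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565, 2026.
- R. Das, S. Sanghavi. Understanding self-distillation in the presence of label noise. ICML, 2023.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.
- B. Efron, C. Morris. Stein's estimation rule and its competitors: An empirical Bayes approach. *JASA*, 1973.
- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalised linear models. NeurIPS, 2021.
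- A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. ICML, 2021.
- F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. ICML, 2020.
- M. Safaryan, A. Peste, D. Alistarh. Knowledge distillation performs partial variance reduction. NeurIPS, 2023.
- L. Saglietti, L. Zdeborová. Solvable model for inheriting the regularization through knowledge distillation. arXiv:2012.00194, 2020.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- P. Sur, E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- C. Szegedy, V. Vanhoucke, S. Ioffe, J. Shlens, Z. Wojna. Rethinking the Inception architecture for computer vision. CVPR, 2016.
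- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Xu, Y. Xu, Q. Qian, H. Li, R. Jin. Towards understanding label smoothing. arXiv:2006.11653, 2020.

## A Technical Lemmas

"With high probability" (whp) means with probability tending to one as $d\to\infty$, for each sufficiently large fixed $K$. Any number of such events that does not depend on $d$ hold simultaneously whp. We use Gaussian concentration and the standard bounds on Gaussian operator norms, covering numbers and VC classes (Vershynin, 2018).

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$, and let $X$ and $Z$ have rows $x_i$ and $z_i$. By the law of large numbers, up to $o_d(1)$,
$$\begin{gathered}NN^\top=NM^\top=\alpha LI,\qquad DD^\top=bLI,\qquad ND^\top=0,\\ DM^\top=\beta LI,\qquad MM^\top=(\alpha+\beta)LI.\end{gathered}\tag{2}$$
Call $U=pN+uD$ *planar* if $p$ and $u$ are deterministic and do not depend on $d$. In geometric calculations we replace $(N,D)$ by a pair at distance $o_d(1)$ that has exactly the limiting inner products. This changes the losses by $o_d(1)$, since they are whp Lipschitz with constants independent of $d$.

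Put $B=A_{\theta_*}$. Then $\|B\|^2=S_*$, and $\langle U,M\rangle=\langle U,B\rangle+o_d(1)$ for planar $U$.

The Hessian of $\hat F_\theta$ is at most $|X|_{\rm op}^2/(2n)\le\frac12+o(1)$ whp. So $\hat F_\theta$ is convex and 1-smooth, and it decreases along gradient descent. Put $G_\theta=\hat F_\theta/L$ and $h=\eta/K$. The standard gradient descent inequality, summed over $\tau$ steps with the same strength, gives for every matrix $U$
$$\|W_{t+\tau}-U\|^2+2h\tau\,G_\theta(W_{t+\tau})\le\|W_t-U\|^2+2h\tau\,G_\theta(U).\tag{3}$$
All iterates are *centered*, meaning that their rows sum to zero.

**Lemma 1.** Let $g\sim\mathcal N(0,I_J)$ with $K/L^4\le J\le K$. Uniformly in $r\ge0$,
$$R(r)-o(1)(1+r)\le L^{-1}\mathbb E\operatorname{lse}(r\sqrt L\,g)\le R(r).$$
Let $\Gamma(a,r)=aL+r\sqrt L\,g_1-\operatorname{lse}(r\sqrt L(g_2,\dots,g_K))$. It is $r\sqrt{2L}$-Lipschitz in the Gaussians, its mean is at least $L(a-R(r))$, and
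$$L^{-1}\mathbb E\log(1+e^{-\Gamma(a,r)})=(R(r)-a)_++o(1)(1+r).\tag{4}$$

*Proof.* For $r\le\sqrt2$, the upper bound is Jensen's inequality. It extends to larger $r$ because $\operatorname{lse}(\lambda v)\le\lambda\operatorname{lse}(v)$ for $\lambda\ge1$. For $r\ge\sqrt2$, the lower bound follows from $\mathbb E\max_jg_j\sim\sqrt{2L}$.

For $r\le\sqrt2$ we use the free energy of the random energy model (Bovier, 2006, Chapter 9). It states that, for fixed $r$,
$$(\log J)^{-1}\,\mathbb E\operatorname{lse}(r\sqrt{\log J}\,g)\to R(r)\quad\text{as }J\to\infty.$$
The left side is nondecreasing in $r$, so the convergence is uniform on compact intervals. Also $\log J\sim L$.

Finally, (4) follows from $0\le\log(1+e^{-x})-(-x)_+\le\log2$ and $\mathbb E|\Gamma-\mathbb E\Gamma|\le r\sqrt{2L}$. ∎

**Lemma 2.** Let $U$ be planar. As $d\to\infty$, the empirical law of $Ux_i$ within class $k$ converges in probability, in 2-Wasserstein distance, to the law of $L\langle U,A\rangle e_k+\sqrt L\|U\|g$, where $g\sim\mathcal N(0,I_K)$.

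*Proof.* Let $\bar z_k$ be the class averages of the noise, and let $\bar z'_k$ be independent copies. The vectors $z_i'=z_i-\bar z_{k_i}+\bar z'_{k_i}$ are independent standard Gaussians, independent of $(N,A)$. Their class averages are $\bar z_k'$, and
$$x_i=\bar x_{k_i}-\bar z'_{k_i}+z_i'.\tag{5}$$
Since $U\bar z_k'=o_d(1)$, the claim follows from (2) and the law of large numbers. ∎

**Lemma 3.** Let $\tilde N$ have rows $m^{-1}\sum_i\hat y_k(x_i)x_i$. Then
$$G_\theta(W)=G_0(W)+\theta\langle W,A-\tilde N\rangle,\tag{6}$$
and $\|\tilde N-N\|\le o(1)$ whp.

*Proof.* Identity (6) holds because cross-entropy is linear in the label.

As $d\to\infty$, the teacher's logits in class $k$ tend in law to $\alpha Le_k+\sqrt{\alpha L}\,g$. Their maximum is at most $(\sqrt{2\alpha}+o_P(1))L$. By Lemma 1 and concentration, their log-sum-exp is at least $(1+\alpha/2-o_P(1))L$. Since $\sqrt{2\alpha}<1+\alpha/2$, the limiting value $\epsilon_K$ of $\mathbb E\max_j\hat y_j$ is $o(1)$.

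Condition on $N$ and $M$, and let $\mathcal V$ be the span of their rows. The teacher's labels depend only on the projections of the $x_i$ onto $\mathcal V$. Given these, the part of row $k$ of $\tilde N$ in $\mathcal V^\perp$ is Gaussian, with coordinate variance $m^{-2}\sum_i\hat y_k(x_i)^2$. The squared normalized norm of this part of $\tilde N$ therefore tends to $\gamma\,\mathbb E|\hat{\mathbf y}|^2\le\gamma\epsilon_K$.

The part in $\mathcal V$ has bounded dimension, so it is within $o_d(1)$ of its mean. Write $\mathbb E_j$ for expectation in class $j$. Gaussian integration by parts gives row $k$ of that mean as
$$\sum_j\mathbb E_j[\hat y_k](\mu_j+\nu_k)-\sum_l\Big(\sum_j\mathbb E_j[\hat y_k\hat y_l]\Big)\nu_l .$$
The matrices $(\mathbb E_j\hat y_k)_{kj}$ and $(\sum_j\mathbb E_j\hat y_k\hat y_l)_{kl}$ converge to permutation-invariant stochastic matrices $P_1$ and $P_2$. Their diagonal entries are at most $\epsilon_K$, so their rows have Euclidean norm $o(1)$. The mean is $N+P_1M-P_2N+o_d(1)$, and (2) shows that $\|P_1M\|+\|P_2N\|\le o(1)$ whp. ∎

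**Lemma 4.** For $\theta>0$, whp $\hat F_\theta$ has a unique centered minimizer $W_\infty$. Moreover, $|W_\infty|\le C$ and $|W_T-W_\infty|^2\le C/T$, where $C$ may depend on $K$ and $\theta$ but not on $d$.

*Proof.* Given $M$, each $x_i$ lies in a fixed slab $\{x:|v\cdot x|\le1/10\}$, $|v|=1$, with probability at most $0.08$. Slabs have VC dimension $O(d)$, and $d/n\to\gamma L/K$ is small. So whp every such slab contains at most $n/4$ examples. Any set $I$ of at least $n/2$ indices then satisfies $\sum_{i\in I}x_ix_i^\top\succeq(n/400)I_d$.

By Lemma 2, there is $a=a(K)>0$ such that whp $\min_k\hat y_k(x_i)\ge a$ for three quarters of the examples. If $\hat F_\theta(W)\le L$, then three quarters of the examples have loss at most $4L$. On the intersection of these sets, all student probabilities are at least $p_0=e^{-4L/(\theta a)}$.

Hence the Hessian is at least $p_0/400$ in centered directions. This holds throughout the convex set of centered $W$ with $\hat F_\theta(W)\le L=\hat F_\theta(0)$, which contains the iterates. Strong convexity and $\hat F_\theta\ge0$ bound this set and give a unique minimizer. The rate follows from (3). ∎

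The next lemma shows that training treats all classes alike.

**Lemma 5.** Fix $K$. Let $W$ be an iterate of either algorithm, or $W_\infty$. There are deterministic $q\ge0$ and $\rho$, bounded in $d$, such that
$$WW^\top=q\Pi+o_d(1),\qquad WM^\top=\rho\Pi+o_d(1).$$
In particular, $q=\frac{KL}{K-1}\|W\|^2+o_d(1)$ and $\rho=\frac{KL}{K-1}\langle W,M\rangle+o_d(1)$.

*Proof.* Constants here may depend on $K$ and on the iteration count. Let $\omega$ be the standard Gaussian vector that generates $(N,M,Z)$. Consider the whp event on which $|N|,|M|\le C$ and $|X|_{\rm op}\le C\sqrt n$. For two points of this event, write $\Delta$ for differences. Then
$$|\Delta N|+|\Delta M|+|\Delta X|/\sqrt n\le C|\Delta\omega|/\sqrt d .$$

The gradient is $n^{-1}Y^\top X$, where $Y$ has rows $\operatorname{softmax}(Wx_i)-\mathbf y_i^{\rm LS}$. We have $|Y|\le\sqrt{2n}$. Since softmax is 1-Lipschitz, for bounded $W$ we also have
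$$|\Delta Y|\le C\sqrt n\,(|\Delta W|+|\Delta N|)+C|\Delta X| .$$
By induction, each iterate is bounded and $C/\sqrt d$-Lipschitz in $\omega$ on this event. The same holds for the entries of $WW^\top$ and $WM^\top$. By Lipschitz extension and Gaussian concentration, each entry is within $o_d(1)$ of its median. Lemma 4 transfers this conclusion to $W_\infty$.

Relabeling the classes preserves the law of the data and permutes the rows of $W$ and $M$. So each matrix of medians is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. As $\mathbf 1^\top W=0$, it is asymptotically a multiple of $\Pi$. Taking traces gives the last claim. ∎

Let $w_k$ be the rows of $W$. Define the training margins
$$\Gamma_i(W)=w_{k_i}\cdot x_i-\operatorname{lse}\big((w_k\cdot x_i)_{k\ne k_i}\big),$$
so that $\hat F_0=n^{-1}\sum_i\log(1+e^{-\Gamma_i})$.

The model has about $\gamma L$ parameters per example, which is too many for a direct uniform convergence argument. However, a small fraction of the classes already accounts for the log-sum-exp to leading order.

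**Lemma 6.** For $W$ as in Lemma 5, whp
$$\hat F_0(W)\ge\log\Big(1+\exp\big(-L\,[H(W)+o(1)(1+\|W\|)]\big)\Big).$$
The $o(1)$ does not depend on the strength or on the iteration count.

*Proof.* Let $J=\lfloor K/L^3\rfloor$. For each $i$, let $I_i$ be one of the sets $\{1,\dots,J\}$ and $\{J+1,\dots,2J\}$ that omits $k_i$. For a $2J\times d$ matrix $V$ whose rows have norm at most $r=1+\sqrt q$, put
$$\Lambda(V)=\frac1n\sum_i\operatorname{lse}\big((v_k\cdot z_i)_{k\in I_i}\big),\qquad \bar\Lambda(V)=\mathbb E_Z\Lambda(V).$$

For fixed $V$, the function $\Lambda(V)$ is $r/\sqrt n$-Lipschitz in $Z$. Choose an $r/K$-net for each row. The product net has at most $(3K)^{2Jd}$ elements. By concentration and a union bound, whp every element of it satisfies
$$\bar\Lambda(V)-\Lambda(V)\le r\sqrt{5Jd\log(3K)/n}=O(r/\sqrt L).$$
Moving to the nearest net point changes $\Lambda$ and $\bar\Lambda$ by at most $2r\sqrt{2J}/K$, since $|Z|_{\rm op}\le2\sqrt n$ whp. So $\Lambda\ge\bar\Lambda-O(r/\sqrt L)$ for all $V$.

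Apply this to the first $2J$ rows of $W$. The function $\bar\Lambda$ depends continuously on their Gram matrix. A Gaussian vector with covariance $q\Pi$ differs from $\sqrt q\,g$ by a common shift of mean zero. Lemmas 5 and 1 therefore give
$$\Lambda\ge L\,[R(\|W\|)-o(1)(1+\|W\|)].$$

For $k\ne k_i$, we have $w_k\cdot\mu_{k_i}=-\rho/K+o_d(1)$, which is absorbed by the error term. The average correct logit is $L\langle W,A\rangle$. Thus
$$n^{-1}\sum_i\Gamma_i(W)\le L\,[H(W)+o(1)(1+\|W\|)].$$
Jensen's inequality for the convex decreasing function $\log(1+e^{-x})$ finishes the proof. ∎

Define the convex function
$$\Psi_\theta(W)=(-H(W))_++\theta\langle W,D\rangle .$$
Let $W$ be as in Lemma 5 and let $U$ be planar. Lemmas 1–3 and 6 give whp, for all $\theta\in[0,1]$,
$$G_\theta(W)\ge\Psi_\theta(W)-o(1)(1+\|W\|),\qquad G_\theta(U)\le\Psi_\theta(U)+o(1)(1+\|U\|).\tag{7}$$
Since $R(r)\ge\sqrt2\,r$, we also have
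$$\Psi_\theta(W)\ge\theta\big(R(\|W\|)-\langle W,N\rangle\big)\ge\theta(\sqrt2-\sqrt\alpha)\|W\|.\tag{8}$$
Algorithm 1 has $G_\theta(W_t)\le G_\theta(0)=1$. For fixed $\theta>0$, it follows that whp $\|W_t\|$ is bounded by a constant independent of $t$ and $K$.

A planar point can have a few small margins that dominate its loss. The last lemma repairs them.

**Lemma 7.** Fix $c>0$ and a planar $U$ with coordinates independent of $K$ and $H(U)\ge c$. There is a random matrix $U^+$ with $\|U^+-U\|\to0$ such that $\hat F_0(U^+)\le K^{-c}$ with probability tending to one in the iterated limit.

*Proof.* Let $\lambda=1+L^{-1/4}$. Since $R(r)/r$ is nonincreasing, $H(\lambda U)\ge\lambda c$. Put
$$\tau=cL+\tfrac c2L^{3/4},\qquad a_i=(\tau-\Gamma_i(\lambda U))_+ .$$
By Lemmas 1 and 2, the limiting margin is an $O(\sqrt L)$-Lipschitz function of Gaussians, with mean at least $\tau+\frac c2L^{3/4}$. Hence the average of $a_i^2$ in each class tends to a number of size at most $CLe^{-\sqrt L/C}=o(1)$.

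Use the representation (5). Let $\mathcal V$ be the span of the rows of $N$ and $A$, and let $d'=\dim\mathcal V^\perp$. Let $\mathcal F$ be generated by $N$, $A$ and the projections of the $z_i'$ onto $\mathcal V$. The logits $Ux_i$ and the numbers $a_i$ are $\mathcal F$-measurable.

Given $\mathcal F$, the projections $\zeta_i$ of the $z_i'$ onto $\mathcal V^\perp$ are independent standard Gaussians. The projection of $x_i$ onto $\mathcal V^\perp$ is $\zeta_i-\bar\zeta_{k_i}$, where $\bar\zeta_k$ is the class average.

Set $U^+=\lambda U+V$, where $V$ has rows
$$v_k=\frac2{d'}\sum_{i:\,k_i=k}a_i\zeta_i .$$
By the bound on the $a_i$, whp $\|V\|\le o(1)$ and $|v_k\cdot\bar\zeta_j|\le1$ for all $j,k$. Also whp $|\zeta_i|^2\ge d'/2$ for all $i$. On these events, for $k\ne k_i$,
$$(v_k-v_{k_i})\cdot x_i\le2-a_i+Y_{ik},\qquad Y_{ik}=\big(v_k-v_{k_i}+2a_i\zeta_i/d'\big)\cdot\zeta_i .$$

Given $\mathcal F$, the vector in parentheses is independent of $\zeta_i$ and has law $\mathcal N(0,\sigma^2I_{d'})$. Here
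$$\sigma^2\le\frac4{d'^2}\sum_{j:\,k_j\in\{k,k_i\}}a_j^2\le\frac1{d'}$$
for all $i,k$, on an $\mathcal F$-measurable whp event. There $\mathbb E[e^{Y_{ik}}\mid\mathcal F]=(1-\sigma^2)^{-d'/2}\le2$.

Let $(\pi_{ik})_{k\ne k_i}$ be the softmax of the competing logits of $\lambda Ux_i$. Since $\Gamma_i(\lambda U)+a_i\ge\tau$,
$$\hat F_0(U^+)\le\frac1n\sum_ie^{-\Gamma_i(U^+)}\le e^{2-\tau}\cdot\frac1n\sum_i\sum_{k\ne k_i}\pi_{ik}e^{Y_{ik}} .$$
The last average has conditional mean at most 2. By Markov's inequality, the right side exceeds $K^{-c}$ with conditional probability at most $2e^{2-cL^{3/4}/2}$. ∎

## B Proof of Proposition 1

*Part 1.* The gradients of $F$, $\hat F_0$ and $\hat F_1$ at zero are $-\Pi M/K$, $-\Pi A/K$ and $-\Pi\tilde N/K$. By (2) and Lemma 3, $\|\Pi(\tilde N-M)\|^2\to\beta$ and $\|\Pi(A-M)\|^2\to\gamma$.

*Part 2.* Given $N$ and the sample, the $\mu_k$ are independent Gaussians. Their covariance is $vI$ with $v\le\beta L/d$, and their means are
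$$\hat\mu_k=\nu_k+\frac{\beta L/d}{\beta L/d+1/m}(\bar x_k-\nu_k).$$
The matrix of these means is $B+o_d(1)$, and its Gram matrix tends to $S_*LI$.

The Bayes posterior for a test input $x$ has logits $(\hat\mu_k\cdot x-|\hat\mu_k|^2/2)/(1+v)$. In class $k$, up to a common shift, they converge in law to $S_*Le_k+\sqrt{S_*L}\,g$, with bounded second moments. This gives the top-$k$ error. By (4), the normalized loss tends to $(R(\sqrt{S_*})-S_*)_+=(1-S_*/2)_+$.

For a nonzero output $W$, the quantity $\langle W,M\rangle/\|W\|$ has conditional variance $O(1/d)$ and conditional mean at most $\|B\|+o_d(1)$. This bounds $S(W)$. Without the teacher, apply the same argument with $(\alpha,\beta)$ replaced by $(0,\alpha+\beta)$.

*Part 3.* By Lemma 5, the test logits in class $k$ are asymptotically distributed as $\rho e_k+\sqrt q\,g$, up to a common shift. This proves the claim. Together with (4), it also shows that every $W$ in Lemma 5 satisfies
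$$F(W)/L=\big(R(\|W\|)-\langle W,M\rangle\big)_++o_P(1)(1+\|W\|).\tag{9}$$
∎

## C Proof of Theorem 1

Define
$$Q(U)=\langle U,A\rangle-1-\tfrac12\|U\|^2=\tfrac12\big(\alpha+b-2-\|A-U\|^2\big),$$
$$\mathcal C=\{U=pN+uD:\ p,u\in[0,1],\ Q(U)\le0\}.$$
For $U\in\mathcal C$, we have $\langle U,A\rangle\ge\|U\|^2$. Hence $\|U\|\le\sqrt2$, $H(U)=Q(U)$ and $\nabla H(U)=A-U$. Moreover,
$$R(\|U\|)-\langle U,B\rangle=1-\tfrac12S_*+\tfrac12\|U-B\|^2=-Q(U)+\gamma u>0 .\tag{10}$$
The inequality is strict because $u=0$ implies $Q(U)\le\alpha/2-1<0$.

Let $U_*=A_{\bar\theta}$. Then $Q(U_*)=(\alpha+b-2-b\bar\theta^2)/2\le0$, with equality if $\theta<\theta_c$. So $U_*\in\mathcal C$. We also have $\|U_*\|<\sqrt2$, since either $U_*=N$ or $\langle U_*,A\rangle>\|U_*\|^2$.

Consider the convex functions
$$\psi_s(W)=R(\|W\|)-\langle W,A_s\rangle=s\langle W,D\rangle-H(W).$$
With $\lambda=\theta/\bar\theta\in(0,1]$, we have
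$$\Psi_\theta(W)\ge-\lambda H(W)+\theta\langle W,D\rangle=\lambda\psi_{\bar\theta}(W),$$
with equality at $U_*$.

By (3), $G_\theta(W_T)\le G_\theta(U_*)+\|U_*\|^2/(2hT)$. Since $W_T$ is bounded and $hT\to\infty$, (7) gives
$$\psi_{\bar\theta}(W_T)\le\psi_{\bar\theta}(U_*)+o_P(1).$$
On a ball of fixed radius around $U_*$, we have $\psi_{\bar\theta}(W)-\psi_{\bar\theta}(U_*)=\frac12\|W-U_*\|^2$. By convexity, $\|W_T-U_*\|\to0$.

Equations (9) and (10) give the stated limit of the test loss and show that it is positive. It therefore equals $(1-S_*/2)_+$ exactly when $\bar\theta=\theta_*$. In that case $U_*=B$, so $S(W_T)\to S_*$ as well. ∎

## D Proof of Theorem 2

*Part 1.* In the frozen phase, $Q(B)=b(\theta_c^2-\theta_*^2)/2>0$, so $B\notin\mathcal C$. By compactness, the quantity in (10) is at least $(1-S_*/2)_++\kappa$ on $\mathcal C$, for some $\kappa>0$. By (9), it suffices to show that the distance from $W_T$ to $\mathcal C$ tends to zero.

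Passing to subsequences, we may assume that $T/K\to\infty$ or that $T/K$ is bounded. Theorem 1 covers the first case. For the second, define $U_0=0$ and
$$U_{t+1}=\arg\min_V\Big\{\Psi_\theta(V)+\frac1{2h}\|V-U_t\|^2\Big\}.$$

We first show by induction that $U_t\in\mathcal C$. For $\lambda\in[0,1]$, let
$$V_\lambda=\frac{U_t+h\lambda A-h\theta D}{1+h\lambda}.$$
Its coordinates satisfy $p\in[0,1]$ and $u\le1$. The point $V_0$ is farther from $A$ than $U_t$ is, so $Q(V_0)\le0$.

If $Q(V_1)\le0$, take $\lambda=1$. Then $u\ge0$, because $\theta\le1$. Otherwise take $\lambda$ with $Q(V_\lambda)=0$. Then $u>0$, because $u\le0$ would force $Q\le\alpha/2-1$. In both cases $V_\lambda\in\mathcal C$ and
$$(U_t-V_\lambda)/h=-\lambda\nabla H(V_\lambda)+\theta D\in\partial\Psi_\theta(V_\lambda).$$
So $U_{t+1}=V_\lambda$, which completes the induction.

The optimality condition for $U_{t+1}$ implies
$$2h\big(\Psi_\theta(U_{t+1})-\Psi_\theta(W_t)\big)\le\|W_t-U_t\|^2-\|W_t-U_{t+1}\|^2 .$$
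Combine this with (7) and with one step of (3) at $U=U_{t+1}$. We get
$$\|W_{t+1}-U_{t+1}\|^2\le\|W_t-U_t\|^2+2h\big(G_\theta(W_t)-G_\theta(W_{t+1})\big)+h\,o(1).$$
Summing gives $\|W_T-U_T\|^2\le2h+hT\,o(1)=o(1)$ whp.

*Part 2.* Since $\|A_{\theta_c}\|<\sqrt2<\|B\|$, there is $s_0\in(\theta_*,\theta_c)$ with $\|A_{s_0}\|=\sqrt2$. Follow the segment from $A_{\theta_c}$ to $A_{s_0}$, and then the ray $\{\lambda A_{s_0}:\lambda\ge1\}$. Along this path $H$ increases continuously from $0$ to $\infty$.

Let $U$ be the point of the path with $H(U)=c$. The gradient of $R(\|\cdot\|)$ at $U$ is $A_s$ for some $s\in[s_0,\theta_c]$. So $U$ minimizes $\psi_s$.

Let $W=W_\infty$, and take $U^+$ from Lemma 7. Since $\theta=K^{-c}$, Lemma 3 gives
$$G_\theta(W)/\theta\le G_\theta(U^+)/\theta\le\langle U,D\rangle+o_P(1).$$
As $G_\theta\ge\theta G_1$, (7) and (8) show that $\|W\|$ is bounded. By Lemma 3 again,
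$$\frac{\hat F_0(W)}{\theta L}+\langle W,D\rangle\le\langle U,D\rangle+o_P(1).$$
Thus $\langle W,D\rangle\le\langle U,D\rangle+o_P(1)$ and $\hat F_0(W)=O(LK^{-c})$. Lemma 6 now gives $H(W)\ge c-o_P(1)$. Consequently $\psi_s(W)\le\min\psi_s+o_P(1)$, and $\|W\|$ is bounded away from zero.

Let $\varphi$ be the angle between $W$ and $A_s$. Rotating $W$ onto the direction of $A_s$ lowers $\psi_s$ by $\|W\|\|A_s\|(1-\cos\varphi)$. Hence $\varphi\to0$, and $S(W)\to S_*\cos^2\angle(A_s,B)$. Since $\alpha>0$, the last angle is bounded away from zero for $s\in[s_0,\theta_c]$. Decreasing $\kappa$ if necessary proves the claim. ∎

## E Proof of Theorem 3

*The trajectory.* Fix an integer $J$, and put $\varepsilon=c/J$ and $U_j=U(j\varepsilon)$. Let $V_0=W_{T_1}$. For $1\le j\le J$, let $V_j$ be the iterate after $\lceil K^{1+j\varepsilon}\rceil$ steps of the second stage. Write $\Delta_j=\|V_j-U_j\|$. Theorem 1 gives $\Delta_0\to0$.

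The number $\tau_j$ of steps from $V_{j-1}$ to $V_j$ satisfies $h\tau_j=(\eta+o(1))K^{j\varepsilon}$. Since $H(U_j)=j\varepsilon$, Lemma 7 provides $U_j^+$ with $\|U_j^+-U_j\|\to0$ and $h\tau_jG_0(U_j^+)\to0$. Apply (3) with this comparator. By induction the $V_j$ are bounded, and
$$\Delta_j^2+2h\tau_jG_0(V_j)\le\|V_{j-1}-U_j\|^2+o_P(1).\tag{11}$$

In particular, $\hat F_0(V_j)=O(LK^{-j\varepsilon})$ with probability tending to one. Lemma 6 then gives $H(V_j)\ge H(U_j)-o_P(1)$, which also holds for $j=0$. By concavity of $H$,
$$\langle\nabla H(U_j),V_j-U_j\rangle\ge-o_P(1).\tag{12}$$

By (1),
$$U_j-U_{j-1}=\varepsilon\,\frac{\nabla H(U_{j-1})}{\|\nabla H(U_{j-1})\|^2}+O(\varepsilon^2).$$
Expand the right side of (11) around $U_{j-1}$, and use (12) for the cross term. This gives
$$\Delta_j^2\le\Delta_{j-1}^2+C\varepsilon^2(1+\Delta_{j-1}^2)+o_P(1),$$
where $C$ depends only on $(\alpha,\beta,\gamma)$. Therefore $\Delta_J^2\le e^{Cc^2/J}-1+o_P(1)$. The quantity $\Delta_J=\|W_{T_1+T_2}-U(c)\|$ does not depend on $J$, and $J$ is arbitrary. So it tends to zero.

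*Part 1.* While $\|U\|\le\sqrt2$, equation (1) has the solution
$$U(c)=A_s,\qquad s=\sqrt{\theta_c^2-2c/b}.$$
The norm of $A_s$ increases as $s$ decreases. If $S_*\le2$, the curve therefore reaches $B$ at $c_*=b(\theta_c^2-\theta_*^2)/2$. By (9), the output is then Bayes-optimal.

Since $\|A\|>\sqrt2$, the curve reaches the sphere $\|U\|=\sqrt2$ at a positive value of $c$. On or outside this sphere, $\langle U,\nabla H(U)\rangle=H(U)=c>0$, so the norm keeps increasing. It tends to infinity because $H(U(c))=c$. If $\alpha=0$, the curve lies on the ray through $B$ and so passes through $B$.

If $\alpha>0$, let $\varphi(c)$ be the angle between $U(c)$ and $A$. The component of $\nabla H(U)$ orthogonal to $U$ is that of $A$. Hence
$$\varphi'(c)=-\frac{\|A\|\sin\varphi(c)}{\|U(c)\|\,\|\nabla H(U(c))\|^2}.$$
Here $\|U(c)\|\le C(1+c)$, and $\|\nabla H\|$ is bounded above and away from zero. So $\varphi$ decreases strictly to zero. The direction of $B$ lies strictly between those of $A_{\theta_c}$ and $A$. Thus there is a unique $c_*>0$ at which $U(c_*)$ is a positive multiple of $B$.

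Suppose $S_*>2$. The straight part of the curve ends before it reaches $B$, so $\|U(c_*)\|\ge\sqrt2$. At $c=c_*$ we then have $S(W_{T_1+T_2})\to S_*$, and (9) gives
$$F(W_{T_1+T_2})/L\to\|U(c_*)\|\,(\sqrt2-\sqrt{S_*})_+=0 .$$
The output is again Bayes-optimal.

*Part 2.* The limiting signal-to-noise ratio is $S_*\cos^2(\varphi(c)-\varphi(c_*))$, and the angle in this formula has absolute value less than $\pi/2$. So it increases strictly up to $c_*$ and decreases strictly afterwards. As $c\to\infty$, it tends to $\langle A,B\rangle^2/\|A\|^2=S_0$. ∎
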